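\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cC{\mathcal C}
\def\cL{\mathcal L}
\def\x{\bm x}
\def\e{\bm e}
\def\sd{\mathrm{sd}}
\def\Rounds{\mathrm{Rounds}}
\def\DS{\texttt{DeepSqueeze}}
\def\PU{\texttt{Pulse}}

\title{The Memory Cost of Compressed Gossip:\\ Linear Convergence Needs a Third Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error-compensated decentralized learning, as proposed in \DS, stores two vectors at each worker: the model and the compression error. Methods that compress differences store at least three. We determine what the third vector buys. On well-connected networks with $\delta$-contractive compression, gossip averaging to accuracy $\epsilon$ takes $\Theta(\delta^{-1}\log^2(1/\epsilon))$ rounds with two vectors. It takes $\Theta(\delta^{-1}\log(1/\epsilon))$ rounds with three or more, and $\Omega(\delta^{-1}\epsilon^{-2})$ with one. The lower bound covers every way of combining two vectors linearly, with time-varying and adaptive coefficients common to the workers. For fixed schedules it also holds for ordinary random sparsification, up to a factor $(\log\log(1/\epsilon))^2$. We further show that the convergence theorem stated for \DS{} is false. We replace it by a method with the same memory that achieves linear speedup and near-optimal dependence on the network and on the compressor, without a uniform bound on data heterogeneity.
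\end{abstract}

\section{Introduction}
In decentralized learning, $n$ workers on a connected graph solve
\begin{equation}\label{eq:main}
\min_{\x\in\R^d}\ f(\x)=\frac1n\sum_{i=1}^n f_i(\x),\qquad f_i(\x)=\E_{\xi\sim\mathcal D_i}F_i(\x;\xi).
\end{equation}
Their basic communication task is to average local vectors by gossip through a weight matrix $W$. With exact messages this needs no memory beyond the model, and the iteration $X\gets XW$ converges linearly.

When messages pass through a compressor $\cC$, more memory is used. In centralized training, one additional vector per worker, the accumulated compression error, restores convergence. \citet{deepsqueeze} asked whether the same remedy works without a server. Their algorithm \DS{} updates the models $X$ and errors $E$, given gradients $G$, by
\begin{equation}\label{eq:ds}
V\gets X-\gamma G+E,\qquad E\gets V-\cC(V),\qquad X\gets X-\gamma G+\eta\,\cC(V)(W-I).
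\end{equation}
The competing CHOCO method \citep{choco} stores three vectors: the model, a public estimate of it, and a weighted sum of the neighbors' estimates. Each vector is as large as the model. This leads to the question: \emph{can a model and one buffer, used in the best possible way, do everything that three vectors can?}

We show that they cannot, and we find the exact order of the loss.

\paragraph{Our Contribution:}
\begin{itemize}
\item We prove that compressed gossip with two vectors needs $\Theta(\delta^{-1}\log^2(1/\epsilon))$ rounds (Theorem~\ref{thm:main}). Hence three vectors are necessary and sufficient for linear convergence. To our knowledge this is the first memory lower bound for compressed gossip. The separation also holds for independent random sparsification (Theorem~\ref{thm:sparse}).
\item We give a counterexample to the convergence theorem of \citet{deepsqueeze} (Proposition~\ref{prop:false}).
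\item We give a two-vector method for every network and every contractive compressor (Theorem~\ref{thm:upper}). It solves \eqref{eq:main} with linear speedup and a communication overhead of $\widetilde O(1/(\delta\sqrt\rho))$, where $\rho$ is the spectral gap (Corollary~\ref{cor:sgd}).
\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item Matrices in $\R^{d\times n}$ have one column per worker, and $\cC$ acts on columns.
\item $J=\bm1\bm1^\top/n$ and $\cL=I-W$. The average column of $X$ is $\overline\x$.
\item $\|l\|_\infty=\max_{0\le\lambda\le1}|l(\lambda)|$ for a real affine function $l$.
\item $c$ and $C$ are positive absolute constants that may change from line to line.
\end{itemize}

Section 2 reviews earlier work, Section 3 describes the two-vector method, and Section 4 states the results. All proofs are in the supplementary material.

\section{Related Work}

\subsection{Error-Compensated SGD}
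Error compensation was used by \citet{seide} and analyzed by \citet{stich} and \citet{karimireddy}. \DS{} applies it to the model rather than the gradient. Its stated rate is still used as a baseline, for example by \citet{cedef}. \citet{chocodl} found it less accurate than CHOCO in experiments.

\subsection{Compressed Decentralized Learning}
Difference compression \citep{dcd} underlies CHOCO, which averages in $O(\delta^{-1}\rho^{-2}\log(1/\epsilon))$ rounds with three vectors \citep[Appendix E]{choco}. Ascent-gossip \citep{ascent} adds a momentum vector and needs $O(\delta^{-1}\rho^{-1/2}\log(1/\rho)\log(1/\epsilon))$ rounds. For nonconvex problems, the analysis of CHOCO-SGD assumes bounded gradients \citep{chocodl}. BEER \citep{beer}, MoTEF \citep{motef} and CED-EF \citep{cedef} remove that assumption by storing more vectors. Moniqua \citep{moniqua} needs no extra memory, but it applies a nonlinear modulo map to each coordinate and lies outside the class studied here.

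\subsection{Lower Bounds and Memory}
The lower bounds of \citet{scaman}, \citet{lu} and \citet{huang} allow unlimited memory, so they cannot distinguish \DS{} from CHOCO. \citet{canonical} classify time-invariant uncompressed methods with two state variables. \citet{marsden} prove memory--query tradeoffs for convex optimization on one machine.

We borrow three tools. Repeated compression of a residual, and the use of shared randomness to obtain a factor $1/\delta$ in a lower bound, come from \citet{huang}. Stable orderings of Chebyshev step sizes are due to \citet{lebedev}; see also \citet{fractal}.

\section{Algorithm}
Our method, \PU, keeps the two vectors of \DS. It moves the averaging rate $\eta$ inside the compressor and applies it in pulses. After each pulse, the workers spend $S$ rounds emptying their buffers.

\begin{algorithm}[h]\caption{$\PU(\epsilon)$ on worker $i$}\label{alg}
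\begin{algorithmic}[1]
\FOR{each rate $\eta$ in the schedule}
\STATE Load the buffer: $\e^{(i)}\gets\eta\,\x^{(i)}$.
\FOR{$S$ rounds}
\STATE Send $\bm q^{(i)}=\cC(\e^{(i)})$ to the neighbors and set $\e^{(i)}\gets\e^{(i)}-\bm q^{(i)}$.
\STATE Update $\x^{(i)}\gets\x^{(i)}+\sum_j(W_{ij}-I_{ij})\bm q^{(j)}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{enumerate}
\item \textbf{Schedule:} Let $M$ be the least power of two with $M\ge\rho^{-1/2}$. Start from the list $(\pi/2)$. Replace every entry $\theta$ by the pair $(\pi-\theta/2,\ \theta/2)$, and repeat until there are $M$ entries. One cycle uses the rates $\eta=2/(2+\rho-(2-\rho)\cos\theta)$ in this order. We run $\lceil\log_2(2/\epsilon)\rceil$ cycles, and write $P$ for the total number of pulses.
\item \textbf{Pulse Length:} $S=\lceil\frac2\delta\log\frac{8PM^3}{\rho\epsilon}\rceil$.
\item \textbf{Training:} Start from $X_0=0$. In each step, every worker accumulates the mean of $B$ stochastic gradients in $\e^{(i)}$, sets $\x^{(i)}\gets\x^{(i)}-\gamma\e^{(i)}$, and runs $\PU(\epsilon)$.
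\end{enumerate}

\section{Theoretical Analysis}

\subsection{Mathematical formulation}
An \emph{$m$-register gossip algorithm} stores $Z_t^1,\dots,Z_t^m\in\R^{d\times n}$. Initially $Z_0^1=X_0$ is the input and the other registers are zero. Round $t$ is
\begin{equation}\label{eq:model}
V_t=\sum_j a_{t,j}Z_{t-1}^j,\qquad Q_t=\cC_t(V_t),\qquad
Z_t^j=\sum_{j'}A_{t,jj'}Z_{t-1}^{j'}+b_{t,j}Q_t+b'_{t,j}Q_t\cL .
\end{equation}
The real coefficients $a_t,b_t,b_t'\in\R^m$ and $A_t\in\R^{m\times m}$ are unrestricted. They may be random, and they may depend on $W$, $\epsilon$, $t$ and the whole history of all workers. As in the usual count for CHOCO, messages are consumed on arrival and are not counted as memory. The output $Y$ is a linear combination of the final registers. It is \emph{$\epsilon$-accurate} if
\[
\E\|Y-X_0J\|_F^2\le\epsilon^2\|X_0\|_F^2 .
\]
With $G=0$, \DS{} has $m=2$ and CHOCO has $m=3$. \PU{} has $m=2$.

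\subsection{Why two vectors are not enough}
Compression errors are proportional to the message. A linearly convergent method therefore wants to send small corrections to something that its neighbors already know. That takes a record of what the worker has sent and a record of what it has received, in addition to the model.

The proof shows that no encoding fits these three roles into two vectors. Accuracy forces one linear combination of the registers to stay almost free of noise at all times. This combination can change substantially only when the other register has also been cleaned, which takes order $\log(1/\epsilon)$ rounds. Each cleaning applies just one ratio of affine functions of $W$. Averaging needs either $\log(1/\epsilon)$ such ratios or ratios with poles close to the eigenvalue $1$. We show that a close pole makes the cleaning correspondingly slower.

\begin{assumption}\label{ass:comm}
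We assume throughout:
\begin{enumerate}
\item \textbf{Network:} $W$ is symmetric and doubly stochastic, with $\lambda_2(W)\le1-\rho$ for some $\rho\in(0,1]$.
\item \textbf{Contractive compression:} Given the past, $\E\|\cC_t^{(i)}(\bm v)-\bm v\|^2\le(1-\delta)\|\bm v\|^2$ for all $\bm v$. Compressors may vary with the worker and the round, and may share randomness within a round.
\end{enumerate}
\end{assumption}
In the notation of \citet{deepsqueeze}, $\delta=1-\alpha^2$. Let $\Rounds_m(\epsilon,\delta)$ be the least $T$ such that every network with $\rho=1/2$ has a $T$-round, $m$-register algorithm that is $\epsilon$-accurate for all dimensions, inputs and $\delta$-contractive compressors.

\begin{theorem}\label{thm:main}
There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/2$,
\[
\Rounds_m(\epsilon,\delta)=
\begin{cases}
\Omega\big(\delta^{-1}\epsilon^{-2}\big),& m=1,\\[2pt]
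\Theta\big(\delta^{-1}\log^2(1/\epsilon)\big),& m=2,\\[2pt]
\Theta\big(\delta^{-1}\log(1/\epsilon)\big),& m\ge3.
\end{cases}
\]
The constants are absolute. The lower bounds hold on a network of $O(\log^2(1/\epsilon))$ workers.
\end{theorem}

The separation does not depend on a specially designed compressor.

\begin{theorem}\label{thm:sparse}
Let $\cC$ keep each coordinate with probability $1/2$, independently over coordinates, workers and rounds. For $\epsilon\le\epsilon_0$, on the same network and with $d=n+1$, every two-register algorithm with coefficients fixed in advance that is $\epsilon$-accurate on all inputs needs
\[
\Omega\left(\frac{\log^2(1/\epsilon)}{(\log\log(1/\epsilon))^2}\right)
\]
rounds. Three registers need only $O(\log(1/\epsilon))$.
\end{theorem}

We next turn to what two vectors can achieve. For exact gradients and identical local losses, Theorem 1 of \citet{deepsqueeze} asserts that $\sum_t\E\|\nabla f(\overline\x_t)\|^2<\infty$ when $\eta$ and then $\gamma$ are chosen small enough. This fails.

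\begin{proposition}\label{prop:false}
For every $\alpha\in(0,1)$ there is an instance satisfying the assumptions of \citet{deepsqueeze} with the following property. It has two workers, exact gradients, identical $L$-smooth strongly convex losses and unbiased random sparsification. For all $\gamma\in(0,1/L]$, $\eta\in(0,1]$ and $t\ge0$, the iteration \eqref{eq:ds} satisfies
\[
\E\|\nabla f(\overline\x_t)\|^2\ge\eta^2\alpha^4/100 .
\]
\end{proposition}
The error is in the first step of the proof of their Lemma 4. That step bounds $\E\|(V-\cC(V))(W-I)\|_F^2$ by $\alpha^2\E\|V(W-I)\|_F^2$. When the workers agree, the second quantity is zero but the first need not be. Their goal is nevertheless attainable with the same memory.

\begin{theorem}\label{thm:upper}
For $\epsilon\in(0,1]$, $\PU(\epsilon)$ preserves the network average exactly, is $\epsilon$-accurate, and uses
\[
O\left(\frac{1}{\delta\sqrt\rho}\,\log\frac2\epsilon\,\log\frac2{\rho\epsilon}\right)
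\]
rounds.
\end{theorem}

\begin{corollary}\label{cor:sgd}
Let each $f_i$ be $L$-smooth. Let the stochastic gradients be unbiased, drawn independently, and of variance at most $\sigma^2$. Take $\Delta>0$ with $f(0)-\inf f\le\Delta$, and put $G_0^2=\frac1n\sum_i\|\nabla f_i(0)\|^2$. Run $K$ training steps with $\gamma=1/(2L)$ and $\epsilon^{-2}=10nK^2+KG_0^2/(L\Delta)$. Then
\[
\frac1K\sum_{k=0}^{K-1}\E\left[\|\nabla f(\overline\x_k)\|^2+\frac{L^2}n\|X_k(I-J)\|_F^2\right]\le\frac{6L\Delta}K+\frac{2\sigma^2}{nB}.
\]
In particular, for $0<\epsilon_*\le L\Delta$, the left side can be made at most $\epsilon_*$ with
\[
O\left(\frac{L\Delta\sigma^2}{n\epsilon_*^2}+\frac{L\Delta}{\epsilon_*}\right)\text{ samples per worker}\quad\text{and}\quad
O\left(\frac{L\Delta}{\epsilon_*\,\delta\sqrt\rho}\log^2\frac2{\rho\epsilon}\right)\text{ rounds.}
\]
\end{corollary}

These results have the following consequences.

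\textbf{Compression costs exactly two extra vectors.} Linear convergence of gossip needs one register without compression and three with it. No step-size schedule, damping of the error, or adaptive rescaling removes the third. On well-connected networks a fourth register gains at most a constant factor.

\textbf{Linear speedup with two vectors.} The sample complexity in Corollary~\ref{cor:sgd} is that of centralized minibatch SGD, and heterogeneity enters only inside a logarithm. Each of the factors $1/\sqrt\rho$ and $1/\delta$ is necessary in the standard oracle models, even with unlimited memory \citep{lu,huang}. A similar rate would follow from combining minibatching with Ascent-gossip. The new point is that two vectors suffice.

\textbf{Scope.} The lower bounds concern averaging by algorithms of the form \eqref{eq:model}. In Theorem~\ref{thm:main}, each worker may also compute its own coefficients by a common rule from inner products of its vectors, because these inner products are the same at all workers in the hard instance. The bounds do not cover methods that give workers different roles, access the network other than through $W$, or transform coordinates nonlinearly outside the compressor. A copy of the input kept for later reading counts as a register.

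\section{Conclusion}
A model and one error buffer suffice for near-optimal decentralized training under arbitrary contractive compression. They do not suffice for linearly convergent gossip, and on well-connected networks the loss is exactly one factor of $\log(1/\epsilon)$. Two questions remain open. One is whether the two-register lower bound gains the factor $1/\sqrt\rho$ of Theorem~\ref{thm:upper}. The other is whether it extends to strongly convex optimization with a gradient oracle that can be queried repeatedly.

\newpage
\begin{center}\LARGE Supplementary Material\end{center}

\section*{Preliminaries}

\paragraph{The network.}
Let $W=\frac12J+\frac12W_{\rm ring}$ on $n\ge8$ workers, where $W_{\rm ring}$ gives weight $1/2$ to a worker and $1/4$ to each of its two neighbors on a ring. The eigenvalues of $\cL$ are $0$ and
\[
\tfrac34-\tfrac14\cos(2\pi j/n)\in[1/2,1],\qquad 1\le j<n .
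\]
Let $\nu$ be the uniform distribution on these $n-1$ values, counted with multiplicity. For $p\in[1/n,1/2]$, let $\mu$ put mass $p$ at $0$ and equal $(1-p)\nu$ elsewhere. Write $\bm1_0$ for the indicator function of $\{0\}$, so that $J=\bm1_0(\cL)$.

For a possibly random function $\phi$ of $\lambda$, put $\|\phi\|^2=\E\int\phi^2d\mu$ and $\|\phi\|_\nu^2=\E\int\phi^2d\nu$. Note that $\|\phi\|_\nu\le\sqrt2\|\phi\|$.

\begin{lemma}\label{lem:poly}
Let $l,l_1,\dots,l_j$ be affine and let $\phi$ be a polynomial, with $1\le j\le n/8$ and $\deg\phi\le n/8-1$. Then
\[
\text{(a) }\max_{[1/2,1]}|\phi|\le\sqrt n\,\|\phi\|_\nu,\qquad
\text{(b) }\|l\phi\|_\nu\ge cn^{-2}\|l\|_\infty\|\phi\|_\nu,\qquad
\text{(c) }\|l_1\cdots l_j\|_\nu\ge c^j\prod_i\|l_i\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $\omega$ be the law of $\frac34-\frac14\cos\theta$ for uniform $\theta$, and let $g$ have degree $D\le n/8$. Expanding $g$ in cosines gives $\max_{[1/2,1]}g^2\le(2D+1)\int g^2d\omega\le\frac n2\int g^2d\omega$. The average of $g^2$ over all $n$ equally spaced angles equals $\int g^2d\omega$. Removing the angle $0$ therefore leaves
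\[
\tfrac12\textstyle\int g^2d\omega\le\|g\|_\nu^2\le2\int g^2d\omega .
\]
This proves (a).

For $x\le1/2$ and $l\ne0$, the set $\{\lambda\in[0,1]:|l(\lambda)|\le x\|l\|_\infty\}$ is an interval of length at most $4x$. Its $\omega$-measure is thus at most $C\sqrt x$. For $x=cn^{-2}$ it carries at most half of $\int\phi^2d\omega$, which proves (b). The same estimate gives $\int\log|l|\,d\omega\ge\log\|l\|_\infty-C$, and (c) follows from Jensen's inequality.
\end{proof}

\paragraph{The input and the errors.}
Let $U$ be the $(n+1)\times n$ matrix obtained by stacking $\sqrt p\,\bm1^\top$ above $\sqrt{(1-p)n/(n-1)}\,(I-J)$. Since $\cL$ is circulant,
\begin{equation}\label{eq:iso}
\text{every column of }U\phi(\cL)\text{ has Euclidean norm }\|\phi\|
\end{equation}
for every deterministic $\phi$. Let $U_0,U_1,\dots$ be copies of $U$ on disjoint blocks of coordinates. We use two instances, both with input $X_0=U_0$.
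\begin{itemize}
\item[(I)] $p=1/2$, and worker $i$ uses $\cC_t^{(i)}(\bm v)=\frac12(\bm v+\|\bm v\|\bm u)$, where $\bm u$ is column $i$ of $U_t$. This rule applies when $\bm v\perp\bm u$, which always holds in \eqref{eq:model}. Otherwise set $\cC_t^{(i)}(\bm v)=\bm v$.
\item[(II)] $p=1/n$, $d=n+1$, and $\cC$ is the sparsifier of Theorem~\ref{thm:sparse}.
\end{itemize}
Both compressors are $\frac12$-contractive.

\paragraph{Adjoint processes.}
Let $\xi_0,\xi_1,\dots$ be independent uniform signs. An \emph{adjoint process} on $\R^m$ is a sequence of linear maps $y_0,\dots,y_T$ from $\R^m$ to random polynomials in $\lambda$, such that every $y_0(u)$ is a deterministic constant and
\begin{equation}\label{eq:adj}
y_{t+1}(u)=y_t(u)+\ell_t(u)\big(h_t+\|h_t\|\xi_t\big),\qquad h_t=y_t(w_t).
\end{equation}
Here $\ell_t$ is a fixed linear form and $w_t=b_t+\lambda b_t'$ with fixed $b_t,b_t'\in\R^m$. For any $w=b+\lambda b'$ we write $y_t(w)=y_t(b)+\lambda y_t(b')$, and likewise $\ell_t(w)$. The degree of $y_t(u)$ is at most $t$. The process is \emph{$\epsilon$-accurate} if $\|y_T(u_T)-\bm1_0\|\le\epsilon$ for some $u_T\in\R^m$.

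\begin{lemma}\label{lem:adj}
Suppose that a fixed sequence of coefficients with $m$ registers and $T$ rounds achieves $\frac1n\E\|Y-X_0J\|_F^2<\epsilon^2$ on instance (I) or (II). Then there is an $\epsilon$-accurate adjoint process on $\R^m$ of length $T$.
\end{lemma}
\begin{proof}
Absorb the compressor's factor $1/2$ into the coefficients of \eqref{eq:model}, and put $w_t=b_t+\lambda b_t'$. Define vector polynomials by $z_{0,0}=(1,0,\dots,0)^\top$ and
\[
z_{t,s}=(A_t+w_ta_t^\top)z_{t-1,s}\ \ (s<t),\qquad z_{t,t}=r_tw_t,\qquad r_t^2=\sum_{s<t}\|a_t^\top z_{t-1,s}\|^2 .
\]
On instance (I), induction and \eqref{eq:iso} show that all columns of $V_t$ have norm $r_t$ and that $Z_t^j=\sum_{s\le t}U_sz^j_{t,s}(\cL)$. If $Y=\sum_jo_jZ_T^j$, then
\begin{equation}\label{eq:err}
\tfrac1n\E\|Y-X_0J\|_F^2=\|o^\top z_{T,0}-\bm1_0\|^2+\sum_{s\ge1}\|o^\top z_{T,s}\|^2 .
\end{equation}
On instance (II), $Q_t=\frac12(V_t+E_t)$, where $E_t$ is $V_t$ with independent random signs on its entries. These entries are uncorrelated with each other and with the past. The diagonal of $\phi(\cL)^2$ is constant, so $\E\|E_t\phi(\cL)\|_F^2=\E\|V_t\|_F^2\,\|\phi\|^2$ when $p=1/n$. The same induction gives $r_t^2=\frac1n\E\|V_t\|_F^2$ and \eqref{eq:err}.

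The right side of \eqref{eq:err} is continuous in the coefficients, so we may assume that every $A_t$ is invertible. Define random row vectors backwards in time by $P_T=o^\top$ and
\[
P_{t-1}=P_tA_t+\big(P_tw_t+\|P_tw_t\|\,\xi_{T-t}\big)a_t^\top .
\]
The new sign is independent of $P_t$. Hence
\[
\sum_{s<t}\|P_{t-1}z_{t-1,s}\|^2=\sum_{s<t}\|P_tz_{t,s}\|^2+\|P_tw_t\|^2r_t^2=\sum_{s\le t}\|P_tz_{t,s}\|^2 .
\]
It follows that $\|P_0z_{0,0}\|^2=\sum_s\|o^\top z_{T,s}\|^2$. Also $\E P_0z_{0,0}=o^\top z_{T,0}$. So \eqref{eq:err} equals $\|P_0z_{0,0}-\bm1_0\|^2$. The maps $y_{T-t}(u)=P_tA_t\cdots A_1u$ satisfy \eqref{eq:adj} after renaming the coefficients, and we take $u_T=z_{0,0}$.
\end{proof}

\paragraph{Basic estimates.}
Put $R=2/\sqrt p>e$. Let $\sd_t(u)$ be the standard deviation of the value of $y_t(u)$ at $\lambda=0$. It is a seminorm in $u$, and \eqref{eq:adj} gives
\begin{equation}\label{eq:var}
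\sd_{t+1}(u)^2=\sd_t\big(u+\ell_t(u)b_t\big)^2+\ell_t(u)^2\|h_t\|^2 .
\end{equation}
Since $\sd_t(b_t)\le R\|h_t\|/2$, we obtain
\begin{gather}
|\ell_t(u)|\,\|h_t\|\le\sd_{t+1}(u),\qquad \|y_{t+1}(u)-y_t(u)\|\le2\,\sd_{t+1}(u),\label{eq:move}\\
\sd_t(u)\le\sd_{t+1}(u)+|\ell_t(u)|\,\sd_t(b_t)\le R\,\sd_{t+1}(u).\label{eq:slow}
\end{gather}
For affine $w$, the term $\ell_t(w)\|h_t\|\xi_t$ is orthogonal to the rest of $y_{t+1}(w)$. Moreover $\|y_{t+1}(w)-y_t(w)\|\le2\|\ell_t(w)\|_\infty\|h_t\|$. With Lemma~\ref{lem:poly}(c), these two facts give
\begin{equation}\label{eq:fresh}
\|y_{t+1}(w)\|\ge c\|\ell_t(w)\|_\infty\|h_t\|,\qquad \|y_{t+1}(w)\|\ge c\|y_t(w)\| .
\end{equation}
Finally, for an $\epsilon$-accurate process define $u_t=u_{t+1}+\ell_t(u_{t+1})b_t$ backwards from $u_T$. The mean of $y_t(u_t)$ at $0$ does not depend on $t$, and $\sd_t(u_t)$ is nondecreasing by \eqref{eq:var}. Therefore
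\begin{equation}\label{eq:pure}
|\E y_t(u_t)(0)-1|\le\epsilon/\sqrt p,\qquad \sd_t(u_t)\le\epsilon/\sqrt p\qquad(0\le t\le T).
\end{equation}

\section*{Proof of Lemma~\ref{lem:key}}
The two-register lower bounds rest on the following lemma.

\begin{lemma}\label{lem:key}
There is an absolute $\kappa>0$ with the following property. Let $N=\log(1/\epsilon)$ be sufficiently large, $n=\lceil N^2\rceil$ and $p\in[1/n,1/2]$. Every $\epsilon$-accurate adjoint process on $\R^2$ has $T>\kappa N^2/\log^2R$.
\end{lemma}

We follow the direction of $y_t(u_t)$, which starts at a constant and must end near $\bm1_0$. Lemma~\ref{lem:drift} shows that it barely moves while some register is noisy. Lemma~\ref{lem:stage} shows that a period in which both registers are clean multiplies it by one ratio $l/k$ of affine functions, and bounds the root of $k$ away from $0$. We then clear the denominator and repeat.

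Suppose that $T\le\kappa N^2/\log^2R$. We fix $\kappa$ small and then take $N$ large. Set
\[
\tau=\epsilon^{1/10},\qquad \Gamma=\tau^{-1/10}=e^{N/100}.
\]
In this section, $a\lesssim b$ means $a\le N^Cb$. This notation absorbs fixed powers of $T$, $n$ and $R$. We use freely that $N^C\le\Gamma$ and $e^{C\kappa N}\le\Gamma$.

A \emph{weight} is a polynomial $\psi$ of degree at most $T$ with $|\psi|\le1$ on $[0,1]$ and $|\psi(0)|\ge1/\Gamma$. Given a weight, define
\[
|u|_t=\|\psi\,y_t(u)\|,\qquad \chi_t=\sup_{u\ne0}\frac{\sd_t(u)}{|u|_t},\qquad F_t=\frac{\psi\,y_t(u_t)}{|u_t|_t}.
\]
We set $\chi_t=\infty$ if the seminorm $|\cdot|_t$ is degenerate.

By \eqref{eq:pure}, $|u_t|_t\gtrsim1/\Gamma$. By \eqref{eq:move} and \eqref{eq:slow}, both $\|y_{t+1}(u_{t+1})-y_t(u_{t+1})\|$ and $\sd_t(u_{t+1})$ are $\lesssim\epsilon$. Consequently
\begin{equation}\label{eq:clean}
\sd_t(u)\le\tau^9|u|_t\ \text{ for }u\in\{u_t,u_{t+1}\},\qquad
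\left\|F_{t+1}-\frac{\psi\,y_t(u_{t+1})}{|u_{t+1}|_t}\right\|\le\tau^9,\qquad \|F_T\|_\nu\le\tau^9 .
\end{equation}
The last inequality uses $\epsilon$-accuracy. Call a function $F$ \emph{spread} if
\[
\|lF\|_\nu\ge\|l\|_\infty/\Gamma\qquad\text{for every affine }l .
\]
By \eqref{eq:clean}, $F_T$ is not spread, whatever the weight.

\begin{lemma}\label{lem:drift}
If $\chi_t>\tau^2$, then
\[
\min_\pm\left|\frac{u_{t+1}}{|u_{t+1}|_t}\pm\frac{u_t}{|u_t|_t}\right|_t\le3\tau^7
\qquad\text{and}\qquad \min_\pm\|F_{t+1}\pm F_t\|\le4\tau^7 .
\]
\end{lemma}
\begin{proof}
Let $\beta$ be the first minimum, and suppose $\beta>0$. The sum and the difference are orthogonal for $|\cdot|_t$ and have positive length, so they form a basis of $\R^2$. Each has $\sd_t\le2\tau^9$ by \eqref{eq:clean}. Hence $\chi_t\le2\sqrt2\,\tau^9/\beta$, which proves the first bound. The second follows from \eqref{eq:clean}.
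\end{proof}

\begin{lemma}\label{lem:stage}
Suppose that $\chi_{t_0}>\tau$ and $F_{t_0}$ is spread. Then there are a time $t_3\in(t_0,T]$ and affine functions $k,l$ such that, with $\theta=(t_3-t_0)\log R/N$,
\[
\theta\ge\tfrac1{20},\qquad \|k\|_\infty=1,\qquad |k(0)|\ge R^{-C\theta},\qquad \|kF_{t_3}-lF_{t_0}\|\le\tau\Gamma^2 .
\]
Moreover, $\chi_{t_3}>\tau$ or $t_3=T$.
\end{lemma}
\begin{proof}
The function $F_T$ is at distance at least $c/\Gamma$ from $\pm F_{t_0}$. By Lemma~\ref{lem:drift}, there is thus a first time $t_2\in(t_0,T)$ with $\chi_{t_2}\le\tau^2$. Let $t_1\ge t_0$ be the last time before $t_2$ with $\chi_{t_1}>\tau$. Let $t_3$ be the first time after $t_2$ with $\chi_{t_3}>\tau$, or $T$ if there is none. Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:entry}
\min_\pm\|F_{t_1}\pm F_{t_0}\|\lesssim\tau^7 .
\end{equation}

\emph{Step 1: both registers are almost constant.}
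For $t_1<t<t_3$ we have $\chi_t\le\tau$, so \eqref{eq:move} gives $\|\psi(y_t(u)-y_{t-1}(u))\|\le2\tau|u|_t$. Since $T\tau$ is small, summing yields
\begin{equation}\label{eq:freeze}
\|\psi(y_t(u)-y_{t_1}(u))\|\lesssim\tau|u|_{t_1}\qquad(t_1\le t<t_3,\ u\in\R^2).
\end{equation}
In this range the $|\cdot|_t$ are norms, and they agree within a factor $2$. Choose a $|\cdot|_{t_1}$-orthonormal basis $e_1=u_{t_1}/|u_{t_1}|_{t_1}$, $e_2$. Put $F=F_{t_1}=\psi y_{t_1}(e_1)$ and $G=\psi y_{t_1}(e_2)$.

For $t_1\le t\le t_2$ we have $\sd_t(u)\lesssim\tau|u|_{t_1}$, where the case $t=t_1$ uses \eqref{eq:slow}. By Lemma~\ref{lem:drift}, the line through $u_t$ makes an angle $\lesssim\tau^7$ with $e_1$. Together with \eqref{eq:clean}, this gives
\begin{equation}\label{eq:e1}
\sd_t(e_1)\le\tau^7\qquad(t_1\le t\le t_2).
\end{equation}
Write $s_t=\sd_t(e_2)$. Then $\chi_t/2-\tau^7\le s_t\le2\chi_t$ in this range, so
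\[
s_{t_1}\ge\tau/3,\qquad s_t\ge\tau^2/3\quad(t_1\le t<t_2),\qquad s_{t_2}\le2\tau^2 .
\]

\emph{Step 2: two nearby rounds reduce the noise.}
Between $t_1$ and $t_2$, the running minimum of $\log s_t$ falls by at least $N/20$. By \eqref{eq:slow}, it falls by at most $\log R$ in one round. Hence $\theta\ge1/20$. Put
\[
x=\min\left\{\frac12,\ \frac N{40(t_2-t_1)}\right\},\qquad\text{so that}\qquad 1/x\lesssim1\quad\text{and}\quad 1/x\le e^{C\theta}.
\]
Call $j\in[t_1,t_2)$ \emph{useful} if $s_{j+1}\le e^{-x}\min_{t_1\le i\le j}s_i$. The other rounds account for a fall of at most $N/40$. So there are at least $N/(40\log R)\ge2$ useful rounds, and two of them, $r<t$, satisfy $t-r\le80\theta$.

For $j\in\{r,t\}$, \eqref{eq:slow} gives $|\ell_j(e_2)|\,\sd_j(b_j)\ge s_j-s_{j+1}\ge xs_j/2>0$. Replacing $(\ell_j,w_j,\xi_j)$ by $(\ell_j/\beta,\ \beta w_j,\ \mathrm{sign}(\beta)\xi_j)$ leaves the process unchanged, so we may assume $\ell_j(e_2)=1$. Then
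\begin{equation}\label{eq:useful}
\sd_j(b_j)\ge xs_j/2,\qquad xs_j/R\le\|h_j\|\le s_{j+1}\le2\tau .
\end{equation}
By \eqref{eq:move} and \eqref{eq:e1}, we also have $|\ell_r(e_1)|\le\tau^7/\|h_r\|\lesssim\tau^5$.

\emph{Step 3: the message of round $t$ relates $F$ and $G$.}
Write $w_t=l_*e_1+k_*e_2$ with affine $l_*,k_*$. Then $h_t=l_*y_t(e_1)+k_*y_t(e_2)$. By \eqref{eq:freeze} and \eqref{eq:useful},
\begin{equation}\label{eq:rel}
\|l_*F+k_*G\|\lesssim\tau\big(1+\|l_*\|_\infty+\|k_*\|_\infty\big).
\end{equation}
Since $F_{t_0}$ is spread, \eqref{eq:entry} gives $\|l_*F\|\ge\|l_*\|_\infty/(2\Gamma)$. Also $\|k_*G\|\le\|k_*\|_\infty$. Substituting both in \eqref{eq:rel} shows that
\begin{equation}\label{eq:l}
\|l_*\|_\infty\le C\Gamma\big(1+\|k_*\|_\infty\big).
\end{equation}

\emph{Step 4: the root of $k_*$ is not too close to $0$.}
We use the noise introduced in round $r$. Apply \eqref{eq:fresh} to the fixed affine vector $w_t$ in rounds $r,\dots,t-1$. Since $t$ is useful,
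\[
s_r\ge s_{t+1}\ge\|h_t\|\ge c^{t-r}\|\ell_r(w_t)\|_\infty\|h_r\|
\ge c^{t-r}\,\|k_*+\ell_r(e_1)l_*\|_\infty\,\frac{xs_r}R .
\]
By \eqref{eq:l}, $\|\ell_r(e_1)l_*\|_\infty\le(1+\|k_*\|_\infty)/2$. Using $t-r\le80\theta$ and $\theta\ge1/20$, we conclude that
\[
\|k_*\|_\infty\le R^{C\theta}\le e^{C\kappa N}\le\Gamma .
\]
On the other hand, $b_t=l_*(0)e_1+k_*(0)e_2$. So \eqref{eq:useful}, \eqref{eq:e1} and \eqref{eq:l} give
\[
xs_t/2\le|k_*(0)|\,s_t+C\Gamma^2\tau^7 .
\]
As $s_t\ge\tau^2/3$, this forces $|k_*(0)|\ge x/4$. Put $k=k_*/\|k_*\|_\infty$ and $\tilde l=l_*/\|k_*\|_\infty$. Then $|k(0)|\ge R^{-C\theta}$. Since $\|k_*\|_\infty\ge x/4\gtrsim1$, the bounds \eqref{eq:l} and \eqref{eq:rel} become
\[
\|\tilde l\|_\infty\lesssim\Gamma,\qquad \|\tilde lF+kG\|\lesssim\tau\Gamma .
\]

\emph{Step 5: the end of the period.}
Apply \eqref{eq:clean} and \eqref{eq:freeze} at time $t_3-1$. They give $\|F_{t_3}-aF-bG\|\lesssim\tau$ for some reals with $a^2+b^2=1$. Hence
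\[
\|kF_{t_3}-(ak-b\tilde l)F\|\lesssim\tau\Gamma .
\]
By \eqref{eq:entry}, the lemma holds with $l=\pm(ak-b\tilde l)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We construct an infinite sequence of integers $0=T_0<T_1<\dots<T$, which is impossible. Each $T_j$ comes with a weight $\psi_j$ for which $\chi_{T_j}>\tau$ and $\Phi_j:=F_{T_j}$ is spread.

Take $\psi_0=1$. The map $y_0$ has rank one, so $\chi_0=\infty$. Also $\Phi_0=\pm1$ is spread by Lemma~\ref{lem:poly}(c).

Given stage $j-1$, apply Lemma~\ref{lem:stage} with $t_0=T_{j-1}$. Let $T_j$, $k_j$ and $\theta_j$ be the resulting $t_3$, $k$ and $\theta$, and set $\psi_j=k_j\psi_{j-1}$. We have $\sum_{i\le j}\theta_i\le T\log R/N\le\kappa N/\log R$. Therefore
\[
j\le20\kappa N,\qquad |\psi_j(0)|\ge e^{-C\kappa N}\ge1/\Gamma .
\]
Since $j\le T$ as well, $\psi_j$ is a weight.

Let $F'$ be $F_{T_j}$ computed with the old weight, so that $\Phi_j=k_jF'/\|k_jF'\|$. The degree of $F'$ is at most $2T\le n/8-1$. Applying Lemma~\ref{lem:poly}(b) to each realization gives
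\[
\|k_jF'\|\ge\min\{|k_j(0)|,\ cn^{-2}\}\ge1/\Gamma .
\]
Hence there is an affine $l_j$ with
\[
\|\Phi_j-l_j\Phi_{j-1}\|\le\tau\Gamma^3=\Gamma^{-7}.
\]
All $\Phi_i$ have norm one, so $\|l_i\|_\infty\ge1-\Gamma^{-7}$. The products $\Pi_i=\|l_1\|_\infty\cdots\|l_i\|_\infty$ are thus at least $1/2$ for $i\le j$. Unrolling the recursion gives
\[
\|\Phi_j-l_1\cdots l_j\Phi_0\|\le\Gamma^{-7}\sum_{i=1}^j\Pi_j/\Pi_i\le2j\Gamma^{-7}\Pi_j .
\]
For every affine $l$, Lemma~\ref{lem:poly}(c) and $j\le20\kappa N$ now yield
\[
\|l\Phi_j\|_\nu\ge\|l\|_\infty\Pi_j\big(c^{j+1}-4j\Gamma^{-7}\big)\ge\|l\|_\infty/\Gamma .
\]
So $\Phi_j$ is spread, and hence $T_j\ne T$. Lemma~\ref{lem:stage} then gives $\chi_{T_j}>\tau$ for the old weight. Since $|\psi_j|\le|\psi_{j-1}|$ on $[0,1]$, the same holds for the new weight. This completes stage $j$.
\end{proof}

\section*{Proof of Theorems~\ref{thm:main} and~\ref{thm:sparse}}
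Put $N=\log(1/(2\epsilon))$ and $n=\lceil N^2\rceil$. The input $X_0=U_0$ has $\|X_0\|_F^2=n$.

\paragraph{Lower bounds in Theorem~\ref{thm:main}.}
Let a shared coin declare each round \emph{active} with probability $2\delta$. In an active round the workers use the compressor of instance (I). In the other rounds every compressor returns $0$. The mean squared relative error is at most $(1-2\delta)+\delta=1-\delta$.

Suppose that a $T$-round algorithm is $\epsilon$-accurate. By Markov's inequality, some realization of all the randomness has $T'\le6\delta T$ active rounds and $\frac1n\|Y-X_0J\|_F^2\le3\epsilon^2$. Fix the coefficients used in that realization. An inactive round only applies a linear map to the registers, so it can be merged into the next active round or into the output. Lemma~\ref{lem:adj} gives a $2\epsilon$-accurate adjoint process of length $T'$ with $p=1/2$. It remains to bound $T'$.

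For $m=2$, Lemma~\ref{lem:key} gives $T'\ge cN^2$.

For arbitrary $m$, let $\phi=\E y_{T'}(u_{T'})$. It has degree at most $T'$, with $|\phi(0)|\ge1/2$ and $\|\phi\|_\nu\le3\epsilon$. If $T'\le n/8-1$, the extremal property of Chebyshev polynomials and Lemma~\ref{lem:poly}(a) give
\[
\tfrac12\le6^{T'}\max_{[1/2,1]}|\phi|\le3\cdot6^{T'}\sqrt n\,\epsilon .
\]
In either case $T'\ge cN$.

For $m=1$, put $Y_t=y_t(u_t)$ and $\beta_t=|\ell_t(u_{t+1})|\,\|h_t\|$. By \eqref{eq:var} and \eqref{eq:pure}, $\sum_t\beta_t^2\le8\epsilon^2$ and $\|Y_t\|\ge1/3$. The function $y_t(u_{t+1})$ is a multiple of $Y_t$ and lies within $2\beta_t$ of $Y_{t+1}$. So the line through $Y_t$ turns by a total angle of at most $C\sum_t\beta_t\le C\epsilon\sqrt{T'}$. It starts at the constants and ends within angle $C\epsilon$ of $\bm1_0$, whose angle with the constants is $\pi/4$. Hence $T'\ge c\epsilon^{-2}$.

\paragraph{Upper bounds in Theorem~\ref{thm:main}.}
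For $m=2$, use Theorem~\ref{thm:upper}. For $m\ge3$, we use CHOCO with repeated compression and include the short argument. Store $X$, $E$ and $H$, starting from $X=E=X_0$ and $H=0$. A block first performs $\lceil(2/\delta)\log12\rceil$ rounds of
\[
Q=\cC(E),\qquad E\gets E-Q,\qquad H\gets H-Q\cL .
\]
It then adds $H/2$ to both $X$ and $E$. The relations $H=-(X-E)\cL$ and $XJ=X_0J$ hold throughout.

Let $a$ and $b$ be the root mean square Frobenius norms of $X(I-J)$ and $E$ at the start of a block. The compression rounds reduce the second to at most $b/12$. The nonzero eigenvalues of $\cL/2$ lie in $[1/4,1]$, so the values after the block satisfy
\[
a^+\le\tfrac34a+\tfrac1{12}b,\qquad b^+\le a+\tfrac16b .
\]
Hence $a+b/8$ shrinks by a factor $7/8$ in each block, and $O(\log(1/\epsilon))$ blocks suffice.

\paragraph{Theorem~\ref{thm:sparse}.}
Apply Lemma~\ref{lem:adj} to instance (II) with accuracy $2\epsilon$, and then Lemma~\ref{lem:key} with $R=2\sqrt n$. Here $\log R=O(\log N)$. The three-register upper bound is the one just proved, with $\delta=1/2$. \qed

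\section*{Proof of Theorem~\ref{thm:upper}}
\emph{Stability of the schedule.}
Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. The function $z(\lambda)=(2+\rho-2\lambda)/(2-\rho)$ maps $[\rho,2]$ onto $[-1,1]$, and $z(0)\ge1+\rho$. The construction of one cycle defines a binary tree, in which $\theta$ has first child $\pi-\theta/2$ and second child $\theta/2$. We have
\[
\mathsf T_{2j}-\cos\theta=2\big(\mathsf T_j+\cos\tfrac\theta2\big)\big(\mathsf T_j-\cos\tfrac\theta2\big).
\]
By induction, the product of $1-\eta\lambda$ over the $j$ leaves below a node with angle $\theta$ is
\[
\frac{\mathsf T_j(z(\lambda))-\cos\theta}{\mathsf T_j(z(0))-\cos\theta}.
\]
It equals $1$ at $\lambda=0$. On $[\rho,2]$ its modulus is at most $1$ if $\theta\ge\pi/2$, which includes all first children. Otherwise it is at most $\cot^2(\theta/2)\le4/\theta^2$. At the root it is at most $1/\mathsf T_M(z(0))\le1/(1+M^2\rho)\le1/2$.

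A prefix of the schedule is a union of full cycles and subtrees of first children. Its product is therefore bounded by $1$ on the spectrum of $\cL$.

Now split an arbitrary interval of the schedule into maximal subtrees. Those rooted at second children all branch off the path from the root to the leaf just before the interval. Consider a node of this path reached by $i\ge0$ consecutive second-child moves from the root or from a first child. Its second child has angle at least $\pi2^{-i-2}$, and so contributes a factor at most $8^{i+1}$. This factor occurs only if the path next moves to the first child. The exponents $i+1$ thus sum to at most $\log_2M$, and the product over the interval is bounded by $M^3$.

\emph{Compression errors.}
Write $\|X\|_*=(\E\|X\|_F^2)^{1/2}$. A pulse maps $X$ to $X(I-\eta\cL)+E\cL$, where $E$ is the final buffer. This preserves the average. Since $\eta\le1/\rho$ and $\|\cL\|\le2$,
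\[
\|E\cL\|_*\le\frac2\rho e^{-\delta S/2}\|X\|_*\le\frac{\epsilon}{4PM^3}\|X\|_* .
\]
The uncompressed iterates have norm at most $\|X_0\|_*$, and each of the at most $P$ errors is amplified by at most $M^3$. By induction, the iterate after each pulse is within $\frac\epsilon2\|X_0\|_*$ of the uncompressed one and has norm at most $2\|X_0\|_*$. After $\lceil\log_2(2/\epsilon)\rceil$ cycles, the uncompressed iterate is within $\frac\epsilon2\|X_0\|_*$ of $X_0J$. The number of rounds is $PS$, and $M<2/\sqrt\rho$. \qed

\section*{Proof of Corollary~\ref{cor:sgd}}
Put $s^2=\sigma^2/(nB)$ and
\[
d_k=\tfrac1n\E\|X_k(I-J)\|_F^2,\qquad g_k=\E\Big\|\tfrac1n\sum_i\nabla f_i(\x_k^{(i)})\Big\|^2,\qquad
\mathsf D=\sum_{k<K}d_k,\qquad \mathsf G=\sum_{k<K}g_k .
\]
\PU{} preserves the average, so $\overline\x_k$ moves by $-\gamma$ times the mean stochastic gradient. Smoothness and $\gamma=1/(2L)$ give
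\[
\E f(\overline\x_{k+1})\le\E f(\overline\x_k)-\frac\gamma2\E\|\nabla f(\overline\x_k)\|^2-\frac\gamma4g_k+\frac{\gamma L^2}2d_k+\frac\gamma4s^2 .
\]
Summing over $k$ yields
\begin{equation}\label{eq:descent}
\sum_{k<K}\E\|\nabla f(\overline\x_k)\|^2+\tfrac12\mathsf G\le4L\Delta+L^2\mathsf D+\tfrac12Ks^2 .
\end{equation}
For $k\le K$ we have $\E\|\overline\x_k\|^2\le K\gamma^2(\mathsf G+Ks^2)$. Also $\|\x-\gamma\nabla f_i(\x)\|\le\frac32\|\x\|+\gamma\|\nabla f_i(0)\|$. Theorem~\ref{thm:upper} therefore gives
\[
d_{k+1}\le\epsilon^2\big(5d_k+5K\gamma^2(\mathsf G+Ks^2)+2\gamma^2G_0^2+\gamma^2ns^2\big).
\]
Sum over $k$, and use $d_0=0$, $5\epsilon^2\le1/2$ and the choice of $\epsilon$:
\[
L^2\mathsf D\le\frac{\epsilon^2}2\big(5K^2(\mathsf G+Ks^2)+2KG_0^2+Kns^2\big)\le\tfrac14\mathsf G+\tfrac12Ks^2+L\Delta .
\]
Adding twice this inequality to \eqref{eq:descent} proves the bound. For the final claim, take $K=\lceil12L\Delta/\epsilon_*\rceil$ and $B=\max\{1,\lceil4\sigma^2/(n\epsilon_*)\rceil\}$. \qed

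\section*{Proof of Proposition~\ref{prop:false}}
Take $n=2$, $d=1$, $W=J$ and $f_1=f_2=f$, where $f'(x)=(x-1)+\frac12|x-1|$. This function is $\frac12$-strongly convex, with $L=3/2$. Start from $X_0=0$ with zero errors. Let $\cC(v)=v/q$ with probability $q=1/(1+\alpha^2)>1/2$, and $\cC(v)=0$ otherwise, independently across workers and rounds. Then $\E\cC(v)=v$ and $\E(\cC(v)-v)^2=\alpha^2v^2$.

Put $m_t=\E\overline x_t$ and $D_t=x_t^{(1)}-x_t^{(2)}$. The error buffers have mean zero, so $\frac12\E(v_t^{(1)}+v_t^{(2)})=m_{t+1}$. Condition on the past and on the coin of the worker other than $i$. Then $D_{t+1}$ takes two values at distance $\eta|v_t^{(i)}|/q$, each with probability at least $1-q$. Hence $\E|D_{t+1}|\ge\eta\alpha^2\E|v_t^{(i)}|$. Averaging over $i$ gives
\[
\E|D_t|\ge\eta\alpha^2m_t ,
\]
which also holds at $t=0$.

Let $\beta=\eta\alpha^2/4\le1/4$. Since $|x_t^{(1)}-1|+|x_t^{(2)}-1|\ge|D_t|$,
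\[
m_{t+1}\le m_t-\gamma(m_t-1)-\frac\gamma4\E|D_t|\le\big(1-\gamma(1+\beta)\big)m_t+\gamma .
\]
As $\gamma(1+\beta)\le1$, induction gives $m_t\le1/(1+\beta)$. Finally, $|f'(x)|\ge|x-1|/2$, so
\[
\E f'(\overline x_t)^2\ge\frac{(1-m_t)^2}4\ge\frac14\left(\frac\beta{1+\beta}\right)^2\ge\frac{\eta^2\alpha^4}{100}.
\]
This proves the proposition. \qed

\end{document}
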